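# Negative dependence of all orders, low discrepancy, and Chernoff bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sample can have nearly optimal discrepancy and still satisfy every Chernoff bound of independent sampling with unchanged constants. Given a probability measure $\nu$, a map $\psi$ into the unit ball of a separable Hilbert space, and $n\ge2$, we construct exchangeable points $U_1,\dots,U_n$, each with law $\nu$, such that $\mathrm E\prod_{i=1}^n g(U_i)\le(\int g\,d\nu)^n$ for every measurable $g\ge0$, while the centered sum of the $\psi(U_i)$ is sub-Gaussian with variance proxy $8$. With variance proxy $O(\log n)$, the product inequality can be made to hold for every subset of the points, so that the sample is negatively dependent of all orders for all measurable sets. For any distribution on $\mathbb R^s$, with $s$ fixed, the two versions give expected star discrepancy $O((\log n)^{s+1/2}/n)$ and $O((\log n)^{s+1}/n)$. By contrast, conditional negative quadrant dependence with uniform conditional marginals rules out such rates on the unit cube when $s\ge3$.

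*Key words:* negative dependence, Chernoff bounds, variance reduction, star discrepancy, vector balancing

*MSC subject classification:* 11K38, 60E15, 65C05

---

## 1. Introduction.

The Monte Carlo (MC) method estimates an integral $I(f)=\int f\,d\nu$ by

$$\hat\mu_n=\frac1n\sum_{i=1}^n f(U_i),$$

where the $U_i$ are independent with law $\nu$. It converges slowly, but its variance formula and its Chernoff bounds require no smoothness of $f$. Randomized quasi-Monte Carlo (RQMC) methods use dependent points whose discrepancy is of order $1/n$ up to logarithms. They converge much faster on regular integrands, but the standard ones lose some of the guarantees of MC. For example, the variance of a scrambled net can exceed the MC variance [16].

Negative dependence is a natural way to recover these guarantees. Lemieux [14] proposed it as a tool for proving that RQMC is no worse than MC, with constant one and under conditions on $f$ that are as weak as possible. She also raised the problem of designing sampling schemes for this purpose. Wiart, Lemieux and Dong [17] then obtained the variance inequality for scrambled $(0,m,s)$-nets and quasi-monotone integrands in all dimensions.

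These results concern pairs of points. Tail bounds depend on the law of the whole sample, and Gnewuch and Hebbinghaus [11] derived them from inequalities of the form

$$P(U_1\in A,\dots,U_k\in A)\le\gamma\,\nu(A)^k,\qquad k=1,\dots,n.\tag{1}$$

Latin hypercube samples and scrambled nets can violate (1) with $\gamma=1$, even when $A$ is a difference of two boxes [8]. Stratified sampling with equal-volume strata satisfies it with $\gamma=1$ for all measurable $A$ [18, Thm. 4.4]. However, the best discrepancy we know of for a scheme with this property is that of jittered sampling, which has order $n^{-1/2-1/(2s)}\sqrt{\log n}$ in dimension $s\ge2$ [7].

Our goal is to show that low discrepancy and negative dependence of all orders can be had together. We obtain three main results.

First, for any probability space, any $n\ge2$ and any map $\psi$ into the unit ball of a separable Hilbert space, Theorem 1 gives an explicit scheme satisfying

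$$\mathrm E\Big[e^{\langle v,S_n\rangle}\prod_{i=1}^n g(U_i)\Big]\le e^{\sigma^2\|v\|^2/2}\,I(g)^n,\qquad S_n=\sum_{i=1}^n\big(\psi(U_i)-I(\psi)\big),\tag{2}$$

for all vectors $v$ and all measurable $g\ge0$, with $\sigma^2=8$. Taking $v=0$ gives every Chernoff bound of MC, and a variance no larger than that of MC for every square-integrable function. Taking $g=1$ shows that the functions $\langle v,\psi\rangle$ are integrated with error of order $1/n$.

Second, Theorem 2 shows that with $\sigma^2=O(\log n)$ we can also have (1) with $\gamma=1$, for every $k$ and every measurable set.

Third, for any distribution on $\mathbb R^s$, Theorem 3 turns these schemes into samples with expected star discrepancy $O((\log n)^{s+1/2}/n)$ and $O((\log n)^{s+1}/n)$. We complement this with a lower bound. For $s\ge3$, the conditional form of negative dependence proposed in [14] cannot give such rates if the conditional marginals are uniform.

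The construction draws on several earlier ideas.

- The case $g=1$ of (2), with an unspecified constant, is what one obtains by repeated halving from the vector balancing results of Banaszczyk [3] and the Gram–Schmidt walk [4]. The design of Harshaw et al. [13] uses that walk and has a ridge-regression variance bound similar to (8) below. There, balance is paid for by a worst-case variance factor larger than one.
- Biasing each choice linearly against the earlier ones is the idea of the self-balancing walk [2]. Ezeunala, Jha and Jiang [10], building on [9], recently used it to obtain star discrepancy $O((\log n)^{s+1}/n)$ for the uniform distribution.
- Updating a measure by a martingale of linear tilts is familiar from localization schemes [6], and updating it by a copula density appears in [12].

What we add is a choice of tilt for which the comparison with independent sampling holds exactly, for all integrands at once. To our knowledge, none of these works gives such a comparison.

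Section 2 contains the definitions, and Section 3 the construction. We prove (2) in Section 4 and negative dependence of all orders in Section 5. Section 6 deals with discrepancy, and Section 7 lists what remains open.

## 2. Background and notation.

### 2.1. Concepts of negative dependence.

Let $(\Omega,\nu)$ be a probability space. A *sampling scheme* for $\nu$ is an exchangeable vector $\tilde P_n=(U_1,\dots,U_n)$ in which each $U_i$ has law $\nu$. All functions are assumed measurable.

**Definition 1.** Consider the inequality

$$\mathrm E\prod_{i=1}^k g(U_i)\le I(g)^k\qquad\text{for all } g:\Omega\to[0,\infty).\tag{3}$$

A sampling scheme is *Chernoff dominated* if (3) holds for $k=n$. It is *totally negatively dependent* (TND) if (3) holds for all $k=1,\dots,n$.

Taking $g=\mathbf 1_A$ shows that a TND scheme satisfies (1) with $\gamma=1$ for every measurable $A$. It is essential that all points are tested against the same function. If $P(U_1\in A,U_2\in B)\le\nu(A)\nu(B)$ held for all $A$ and $B$, then passing to complements would force equality, and no variance reduction would be possible.

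We also use the pairwise concepts of [14]. Real random variables $X,Y$ are *negatively quadrant dependent* (NQD) if $P(X\le x,Y\le y)\le P(X\le x)P(Y\le y)$ for all $x,y$. A scheme for the uniform distribution on $[0,1)^s$ is *negatively lower orthant dependent* (NLOD) if

$$P(U_1\le\mathbf x,\,U_2\le\mathbf y)\le\prod_{j=1}^s x_jy_j\qquad\text{for all }\mathbf x,\mathbf y\in[0,1]^s.$$

It is *negatively upper orthant dependent* (NUOD) if, likewise, $P(U_1\ge\mathbf x,U_2\ge\mathbf y)\le\prod_j(1-x_j)(1-y_j)$.

### 2.2. Feature maps and discrepancy.

A *feature map* is a measurable map from $\Omega$ into the closed unit ball of a separable real Hilbert space. It specifies the functions $\langle v,\psi\rangle$ that we want to integrate accurately.

**Definition 2.** A sampling scheme is *$\sigma$-balanced* for a feature map $\psi$ if (2) holds for all $v$ and all $g\ge0$.

In particular, a $\sigma$-balanced scheme is Chernoff dominated. For a Borel probability measure $\nu$ on $\mathbb R^s$, the *star discrepancy* is

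$$D^*(\tilde P_n)=\sup_{\mathbf x\in\mathbb R^s}\Big|\frac1n\#\{i:U_i\le\mathbf x\}-\nu\big((-\infty,\mathbf x]\big)\Big|.$$

### 2.3. Notation.

For a feature map $\phi$ and a probability measure $p$ on $\Omega$, we write

$$b_p=\int\phi\,dp,\qquad\phi_p=\phi-b_p,\qquad\Sigma_pv=\int\langle v,\phi_p\rangle\,\phi_p\,dp.$$

Thus $\|\phi_p\|\le2$, and $\Sigma_p$ is a positive semidefinite operator. The identity operator is $\mathrm{Id}$, and $\log$ is the natural logarithm. By monotone convergence, it suffices to prove (2) and (3) for bounded $g$.

## 3. A sequential sampling scheme.

Fix a feature map $\phi$ and a number $\lambda\ge8$. We draw the points one at a time. The state consists of a probability measure $p$ and the number $\tau$ of points still to be drawn. Define

$$B_{p,2}=\frac2\lambda\,\mathrm{Id},\qquad B_{p,\tau}=\frac{\tau}{\tau-1}\,(\lambda\,\mathrm{Id}+\tau\Sigma_p)^{-1}\quad(\tau\ge3),$$

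and

$$c_{p,\tau}(x,y)=1-\langle\phi_p(x),B_{p,\tau}\,\phi_p(y)\rangle.\tag{4}$$

**Definition 3.** The *$(p,\tau)$-sample* $(X_1,\dots,X_\tau)$ is generated recursively. Draw $X_1$ from $p$. If $\tau\ge2$ and $X_1=x$, let $(X_2,\dots,X_\tau)$ be a $(p^x,\tau-1)$-sample, where

$$p^x(dy)=c_{p,\tau}(x,y)\,p(dy).$$

We denote by $\tilde P_n(\phi,\lambda)$ the $(\nu,n)$-sample, listed in an independent and uniformly random order.

**Lemma 1.** *Each $p^x$ is a probability measure, and each point of the $(p,\tau)$-sample has law $p$. Hence $\tilde P_n(\phi,\lambda)$ is a sampling scheme for $\nu$.*

*Proof.* Since $\|B_{p,\tau}\|\le2/\lambda$, we have $c_{p,\tau}\ge1-8/\lambda\ge0$. Since $\int\phi_p\,dp=0$, the function $c_{p,\tau}$ integrates to one in each variable. So $p^x$ is a probability measure, and $\int p^x\,p(dx)=p$. The claim about the marginals follows by induction on $\tau$. The successive densities are jointly measurable in the earlier points and the new one, because they are formed by integration and by continuous operations on Hilbert–Schmidt operators. □

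**Example 1.** Let $\Omega$ be finite, let $p$ be positive, and let the vectors $\phi(x)$ be orthonormal. For $\tau\ge3$, formally set $\lambda=0$ and invert $\Sigma_p$ on its range. Then

$$p^x(y)=\frac{\tau p(y)-\mathbf 1_{x=y}}{\tau-1}.$$

This is sampling without replacement from an urn holding $\tau p(y)$ balls of color $y$. Definition 3 can thus be viewed as sampling without replacement of features. The parameter $\lambda$ keeps the contents of the urn nonnegative.

## 4. Chernoff and variance bounds.

For bounded $g\ge0$, let $V_\tau(p,g)=\mathrm E\prod_{i=1}^\tau g(X_i)$, where the expectation refers to the $(p,\tau)$-sample. We want to bound this by $(\int g\,dp)^\tau$. For the induction to work, we prove a stronger bound that involves all the exponential tilts

$$Z_p(g,z)=\int g\,e^{-\langle z,\phi_p\rangle}\,dp.$$

**Proposition 1.** *For all $\tau\ge2$, all $p$, all bounded $g\ge0$ and all vectors $z$,*

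$$V_\tau(p,g)\le Z_p(g,z)^\tau\,e^{\lambda\|z\|^2/2}.\tag{5}$$

*Proof.* We use induction on $\tau$. Put $m=\int g\,dp$. If $m=0$, both sides vanish, so assume $m>0$.

Let $\tau=2$ and $a=m^{-1}\int g\phi_p\,dp$. By (4),

$$V_2(p,g)=m^2\Big(1-\frac{2\|a\|^2}\lambda\Big)\le m^2e^{-2\|a\|^2/\lambda}\le m^2e^{-2\langle a,z\rangle+\lambda\|z\|^2/2},$$

where the last step is completion of a square. Jensen's inequality gives $me^{-\langle a,z\rangle}\le Z_p(g,z)$, which proves (5).

Now let $\tau\ge3$. The function

$$z\mapsto\tau\log Z_p(g,z)+\lambda\|z\|^2/2$$

is differentiable and strongly convex, so it has a minimizer $z$. It is enough to prove (5) for this $z$. Write $Z=Z_p(g,z)$. The gradient vanishes at $z$, which means that

$$\frac1Z\int g\,e^{-\langle z,\phi_p\rangle}\,\phi_p\,dp=\frac\lambda\tau\,z.\tag{6}$$

Fix $x$ and put $w=B_{p,\tau}\phi_p(x)$. The density of $p^x$ with respect to $p$ is $1-\langle w,\phi_p\rangle$. Hence $b_{p^x}=b_p-\Sigma_pw$, that is, $\phi_{p^x}=\phi_p+\Sigma_pw$. Using (6), then $1-y\le e^{-y}$, and then the definition of $B_{p,\tau}$, we get

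$$\begin{aligned}
Z_{p^x}(g,z)&=e^{-\langle z,\Sigma_pw\rangle}\int g\,e^{-\langle z,\phi_p\rangle}\big(1-\langle w,\phi_p\rangle\big)\,dp\\
&=Z\,e^{-\langle z,\Sigma_pw\rangle}\Big(1-\frac\lambda\tau\langle z,w\rangle\Big)\\
&\le Z\exp\Big(-\frac1\tau\big\langle z,(\lambda\,\mathrm{Id}+\tau\Sigma_p)w\big\rangle\Big)
=Z\exp\Big(-\frac{\langle z,\phi_p(x)\rangle}{\tau-1}\Big).
\end{aligned}\tag{7}$$

We apply the induction hypothesis to $p^x$ with this same $z$. Together with (7), it gives

$$\begin{aligned}
V_\tau(p,g)&=\int g(x)\,V_{\tau-1}(p^x,g)\,p(dx)\\
&\le Z^{\tau-1}e^{\lambda\|z\|^2/2}\int g(x)\,e^{-\langle z,\phi_p(x)\rangle}\,p(dx)=Z^\tau e^{\lambda\|z\|^2/2}.\qquad\square
\end{aligned}$$

**Theorem 1.** *Let $(\Omega,\nu)$ be a probability space, let $\psi$ be a feature map, and let $n\ge2$ and $\lambda\ge8$. Then $\tilde P_n(\psi,\lambda)$ is $\sqrt\lambda$-balanced for $\psi$. In particular, there is a sampling scheme satisfying (2) with $\sigma^2=8$.*

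*Proof.* Apply Proposition 1 with $\phi=\psi$, $p=\nu$, $\tau=n$ and $z=v$ to the function $g\,e^{\langle v,\psi-I(\psi)\rangle}$. □

**Remark 1.** No value $\sigma^2<1$ works in general. If $\nu$ is uniform on $\{-1,1\}$, $\psi(x)=x$ and $n$ is odd, then $\mathrm{Var}(S_n)\ge1$ for every sampling scheme.

We now translate (2) into statements about the estimator.

**Corollary 1.** *Let $\tilde P_n$ be $\sigma$-balanced for $\psi$. For every square-integrable $f$,*

$$\mathrm{Var}(\hat\mu_n)\le\inf_v\Big\{\frac{\mathrm{Var}_\nu(f-\langle v,\psi\rangle)}n+\frac{\sigma^2\|v\|^2}{n^2}\Big\}\le\frac{\mathrm{Var}_\nu(f)}n.\tag{8}$$

*For every real-valued $f$ and every real $t$,*

$$P(\hat\mu_n\ge t)\le\inf_{y\ge0}\big(e^{-yt}I(e^{yf})\big)^n.\tag{9}$$

*Proof.* Suppose first that $f$ is bounded, and put $h=f-\langle v,\psi\rangle$. Apply (2) with the vector $yv$ and the function $g=e^{y(h-I(h))}$. This gives

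$$\mathrm E\,e^{yn(\hat\mu_n-I(f))}\le e^{\sigma^2y^2\|v\|^2/2}\,I\big(e^{y(h-I(h))}\big)^n.$$

Both sides are $1+O(y^2)$ as $y\to0$, and comparing the coefficients of $y^2$ gives the first inequality in (8). For fixed $v$, that inequality extends to $L^2(\nu)$ by continuity. The second inequality is the choice $v=0$. Finally, (9) follows from Markov's inequality and (2) with $v=0$ and $g=e^{yf}$. □

The right-hand side of (9) is exactly the Chernoff bound for independent points. Hence the inequalities of Hoeffding, Bennett and Bernstein hold with their usual constants, and the confidence intervals based on them are valid for a single run of the scheme. The bound (8) says that the scheme also does as well as MC with the best control variate $\langle v,\psi\rangle$, up to a term $\sigma^2\|v\|^2/n^2$, without estimating $v$.

**Example 2.** Let $\nu$ be uniform on $[0,1)^s$. Put $r(\mathbf k)=\prod_j\max(1,|k_j|)$ and

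$$\Lambda=\sum_{\|\mathbf k\|_\infty\le n}\frac1{r(\mathbf k)}\le(3+2\log n)^s.$$

Let $\psi(\mathbf x)$ consist of the real and imaginary parts of $e^{2\pi i\mathbf k\cdot\mathbf x}/\sqrt{\Lambda r(\mathbf k)}$ for $\|\mathbf k\|_\infty\le n$. In (8), with $\sigma^2=8$, take for $\langle v,\psi\rangle$ the part of the Fourier series of $f$ with $\mathbf k\neq\mathbf 0$ and $8\Lambda r(\mathbf k)\le n$. We obtain

$$\mathrm{Var}(\hat\mu_n)\le\frac1n\sum_{\mathbf k\ne\mathbf0}|\hat f(\mathbf k)|^2\min\Big(1,\frac{8\Lambda\,r(\mathbf k)}n\Big).$$

This contains the bound of Bansal and Jiang [5] in terms of the smoothed-out variation (see also [10]), now for a scheme that also satisfies (9).

## 5. Negative dependence of all orders.

Theorem 1 gives (3) for $k=n$. To reach the other values of $k$, we enlarge the feature map so that it also controls squares of its own linear functionals.

**Definition 4.** A feature map $\phi$ is *square-closed* if, for every vector $u$ and every finite signed measure $\eta$ on $\Omega$,

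$$\Big|\int\langle u,\phi\rangle^2\,d\eta\Big|\le\|u\|^2\,\Big\|\int\phi\,d\eta\Big\|.\tag{10}$$

**Lemma 2.** *For every feature map $\psi$ there is a square-closed feature map of the form $\phi=(\psi/2)\oplus\chi$.*

*Proof.* Let $C_0,C_1,\dots$ be the Catalan numbers. The series

$$F(t)=\sum_{j\ge1}C_{j-1}t^j=\frac{1-\sqrt{1-4t}}2$$

converges absolutely for $|t|\le1/4$ and satisfies $F(t)=t+F(t)^2$. Define

$$\phi(x)=\bigoplus_{j\ge1}\sqrt{C_{j-1}}\,\big(\psi(x)/2\big)^{\otimes j}.$$

Put $K_0(x,y)=\langle\psi(x),\psi(y)\rangle/4$ and $K(x,y)=\langle\phi(x),\phi(y)\rangle$. Then $K=F(K_0)$, so $\|\phi\|^2\le1/2$ and $K^2=K-K_0$ pointwise. As $K_0$ is a positive semidefinite kernel,

$$\Big\|\int\phi\otimes\phi\,d\eta\Big\|^2=\iint K^2\,d\eta\,d\eta\le\iint K\,d\eta\,d\eta=\Big\|\int\phi\,d\eta\Big\|^2.$$

Taking the inner product with $u\otimes u$ gives (10). □

The next lemma describes how the first draw changes the integral of $g$.

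**Lemma 3.** *Let $\phi$ be square-closed, let $\tau\ge3$, and let $g\ge0$ be bounded with $\int g\,dp=1$. Put*

$$u=(\lambda\,\mathrm{Id}+\tau\Sigma_p)^{-1}\!\int g\phi_p\,dp,\qquad\zeta=\langle u,\phi_p\rangle,$$

$$\varepsilon=\|u\|,\qquad\delta=\int\zeta^2\,dp,\qquad\rho=\lambda\varepsilon^2+\tau\delta.$$

*Then $\int g\,dp^x=1-\frac\tau{\tau-1}\zeta(x)$, and*

$$|\zeta|\le2\varepsilon,\qquad\int\zeta\,dp=0,\qquad\int g\zeta\,dp=\rho,\qquad\int g\zeta^2\,dp\le\delta+3\varepsilon\rho.$$

*Proof.* We have $\delta=\langle u,\Sigma_pu\rangle$ and $\int g\phi_p\,dp=\lambda u+\tau\Sigma_pu$. All claims but the last follow from these identities and (4).

For the last claim, put $h=g-1-\tau\zeta$. Then $\int h\,dp=0$, and therefore $\int h\phi\,dp=\int h\phi_p\,dp=\lambda u$. Expanding $\zeta^2=(\langle u,\phi\rangle-\langle u,b_p\rangle)^2$ and using (10), we find

$$\int h\zeta^2\,dp=\int h\,\langle u,\phi\rangle^2\,dp-2\lambda\varepsilon^2\langle u,b_p\rangle\le3\lambda\varepsilon^3.$$

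Also $\tau\int\zeta^3\,dp\le2\varepsilon\tau\delta$. Adding the two bounds gives $\int(g-1)\zeta^2\,dp\le3\varepsilon\rho$. □

For $0\le r\le\tau$, define

$$V_{\tau,r}(p,g)=\binom\tau r^{-1}\sum_{\mathcal I\subseteq\{1,\dots,\tau\},\ |\mathcal I|=r}\mathrm E\prod_{i\in\mathcal I}g(X_i),$$

where the expectation again refers to the $(p,\tau)$-sample. For the scheme $\tilde P_n(\phi,\lambda)$, the left-hand side of (3) equals $V_{n,k}(\nu,g)$.

**Proposition 2.** *Let $\phi$ be square-closed, let $n\ge2$, and let $\lambda\ge1728\log(n+1)$. For all $0\le r\le\tau$ with $1\le\tau\le n$, all $p$ and all bounded $g\ge0$,*

$$V_{\tau,r}(p,g)\le\Big(\int g\,dp\Big)^r.$$

*Proof.* We use induction on $\tau$. The case $r=0$ is trivial. The cases $r=1$ and $\int g\,dp=0$ follow from Lemma 1, and the case $r=\tau\ge2$ is Proposition 1 with $z=0$. We may therefore assume that $2\le r\le\tau-1$ and, by scaling, that $\int g\,dp=1$.

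We use the notation of Lemma 3, and put $q=r/\tau$ and $G=1-q+qg$. The lemma gives

$$\int G\,dp=1,\qquad\tau\int G\zeta\,dp=r\rho,\qquad\tau\int G\zeta^2\,dp\le\tau\delta+3r\varepsilon\rho.\tag{11}$$

If $r\varepsilon$ is small, one step of the induction will suffice. Otherwise, Proposition 1 has enough room to give the result directly.

*Case 1 ($r\varepsilon\le1/24$).* Put $\kappa=\tau/(\tau-1)\le3/2$ and $Y=\kappa\zeta$, so that $r|Y|\le1/8$. A uniformly chosen $r$-subset contains the first index with probability $q$. Conditioning on $X_1$ and using the induction hypothesis, we get

$$\begin{aligned}
V_{\tau,r}(p,g)&=\int\big[(1-q)V_{\tau-1,r}(p^x,g)+q\,g(x)V_{\tau-1,r-1}(p^x,g)\big]\,p(dx)\\
&\le\int\big[(1-q)(1-Y)^r+q\,g\,(1-Y)^{r-1}\big]\,dp.
\end{aligned}$$

For $j\in\{r-1,r\}$, Taylor's theorem gives

$$(1-Y)^j\le1-jY+\binom r2e^{1/8}Y^2.$$

By (11) and $\tau\delta\le\rho$, we have $\tau\int G\zeta^2\,dp\le9\rho/8$. Therefore

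$$\begin{aligned}
V_{\tau,r}(p,g)&\le1-q(r-1)\kappa\rho+\binom r2e^{1/8}\kappa^2\int G\zeta^2\,dp\\
&\le1-\frac{r(r-1)\kappa\rho}\tau\Big(1-\frac{27}{32}e^{1/8}\Big)\le1,
\end{aligned}$$

since $\frac{27}{32}e^{1/8}<0.96$.

*Case 2 ($r\varepsilon>1/24$).* Expanding the product $\prod_iG(X_i)$ gives

$$V_\tau(p,G)=\sum_{j=0}^\tau\binom\tau jq^j(1-q)^{\tau-j}\,V_{\tau,j}(p,g).$$

All terms are nonnegative. The largest of the $\tau+1$ binomial weights is the one with $j=r$, so

$$V_{\tau,r}(p,g)\le(\tau+1)\,V_\tau(p,G).\tag{12}$$

Put $\beta=1/(24\varepsilon)$. Then $\beta<r$ and $|\beta\zeta|\le1/12$, so that

$$e^{-\beta\zeta}\le1-\beta\zeta+\tfrac12e^{1/12}\beta^2\zeta^2.$$

We apply Proposition 1 to $G$ with $z=\beta u$. By (11) and $\log y\le y-1$,

$$\begin{aligned}
\log V_\tau(p,G)&\le-\beta r\rho+\tfrac12e^{1/12}\beta^2(\tau\delta+3r\varepsilon\rho)+\tfrac12\lambda\beta^2\varepsilon^2\\
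&\le-\beta r\rho+\tfrac12e^{1/12}\Big(\beta^2\rho+\frac{\beta r\rho}8\Big)\\
&\le-\beta r\rho\Big(1-\frac9{16}e^{1/12}\Big)\le-\frac{\beta r\rho}3.
\end{aligned}$$

Moreover, $\beta r\rho\ge\beta^2\lambda\varepsilon^2=\lambda/576$. Hence $V_\tau(p,G)\le e^{-\lambda/1728}\le1/(n+1)$, and (12) gives $V_{\tau,r}(p,g)\le1$. □

**Theorem 2.** *For every probability space $(\Omega,\nu)$, every feature map $\psi$ and every $n\ge2$, there is a TND sampling scheme that is $\sigma$-balanced for $\psi$ with $\sigma^2=6912\log(n+1)$.*

*Proof.* Take $\phi$ from Lemma 2 and $\lambda=1728\log(n+1)$. The scheme $\tilde P_n(\phi,\lambda)$ is TND by Proposition 2, and it is $\sqrt\lambda$-balanced for $\phi$ by Theorem 1. Since $\langle v,\psi\rangle=\langle2v\oplus0,\phi\rangle$, it is $2\sqrt\lambda$-balanced for $\psi$. □

## 6. Discrepancy bounds.

### 6.1. Negatively dependent schemes with low discrepancy.

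We now take the indicators of dyadic boxes as features, as is usual in discrepancy theory.

**Theorem 3.** *Let $\nu$ be a Borel probability measure on $\mathbb R^s$, let $n\ge2$, and put $L=\lceil\log_2n\rceil$. Consider the bound*

$$P\Big(nD^*(\tilde P_n)>s+\sigma(L+1)^s\sqrt{2(sL+1+t)}\Big)\le e^{-t}\qquad\text{for all }t\ge0.\tag{13}$$

*(i) There is a Chernoff dominated scheme for $\nu$ satisfying (13) with $\sigma^2=8$.*

*(ii) There is a TND scheme for $\nu$ satisfying (13) with $\sigma^2=6912\log(n+1)$.*

*(iii) If $\nu$ is uniform on $[0,1)^s$, both schemes can be chosen to be NLOD and NUOD as well.*

*Proof.* Let $F_1,\dots,F_s$ be the marginal distribution functions of $\nu$. By Sklar's theorem [15], $\nu$ is the image of a measure with uniform marginals under the map $\mathbf u\mapsto(F_j^{-1}(u_j))_j$. Applying this map to all points preserves (3). It does not increase the star discrepancy, because $F_j^{-1}(u)\le x$ if and only if $u\le F_j(x)$. We may therefore assume that $\nu$ is a measure on $[0,1)^s$ with uniform marginals.

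Let $\mathcal B$ be the family of products of dyadic intervals $[a2^{-\ell},(a+1)2^{-\ell})$ with $0\le\ell\le L$. Each point lies in exactly $(L+1)^s$ of these boxes, so

$$\psi=(L+1)^{-s/2}(\mathbf 1_B)_{B\in\mathcal B}$$

is a feature map. We apply Theorem 1 to it for (i), and Theorem 2 for (ii).

There are $2^{sL}$ nonempty boxes $Q=[\mathbf0,\mathbf y)$ with corner $\mathbf y$ on the grid of mesh $2^{-L}$. Each is a disjoint union of at most $L^s$ members of $\mathcal B$. Hence $\mathbf 1_Q=\langle v,\psi\rangle$ with $\|v\|\le(L+1)^s$. By (2) with $g=1$, for $a>0$,

$$P\big(|\#\{i:U_i\in Q\}-n\nu(Q)|>a\big)\le2\exp\Big(-\frac{a^2}{2\sigma^2(L+1)^{2s}}\Big).$$

Every anchored box lies between two grid boxes, the smaller possibly empty, whose measures differ by at most $s2^{-L}\le s/n$. A union bound now gives (13).

For (iii), we apply an independent nested uniform scramble in base 2 [16] to the points. Every realization of the scramble preserves Lebesgue measure and, up to null sets, permutes the dyadic boxes of each shape. Conditioning on the scramble shows that (3) and the proof of (13) remain valid.

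To prove the NLOD property we follow the argument of [17]. Let $D_i\subset[0,1)^2$ be the set of pairs that share exactly $i$ initial binary digits. Let $\gamma_j$ be the number of initial digits shared by the $j$th coordinates of the first two points before scrambling. It is almost surely finite, since the two points have a joint density. Given $\boldsymbol\gamma$, the scrambled pair is uniform on $\prod_jD_{\gamma_j}$. Thus

$$P(U_1\le\mathbf x,U_2\le\mathbf y)=\mathrm E\prod_{j=1}^sw_j(\gamma_j),\qquad w_j(i)=\frac{\mathrm{Vol}\big(D_i\cap([0,x_j]\times[0,y_j])\big)}{\mathrm{Vol}(D_i)}.$$

By [17, Lemma 2.5], $w_j(i)$ is nondecreasing in $i$. The product is therefore a nonnegative combination of the indicators $\mathbf 1_{\boldsymbol\gamma\ge\mathbf k}$.

Let $B$ range over the dyadic boxes with side lengths $2^{-k_1},\dots,2^{-k_s}$. By exchangeability and (8) with $f=\mathbf 1_B$, the first two points both lie in $B$ with probability at most $\mathrm{Vol}(B)^2$. Summing over $B$ shows that $P(\boldsymbol\gamma\ge\mathbf k)$ is at most its value for independent uniform points. This proves the NLOD property. The NUOD property follows because each $D_i$ is invariant, up to a null set, under $(x,y)\mapsto(1-x,1-y)$. □

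**Remark 2.** For fixed $s$, the expected discrepancies in (i) and (ii) are $O((\log n)^{s+1/2}/n)$ and $O((\log n)^{s+1}/n)$, uniformly in $\nu$. The first is within a factor $\log n$ of the bound in [1] for deterministic points and general measures.

For uniform $\nu$, the TND scheme also keeps the MC guarantee that matters when $s$ is large. Gnewuch and Hebbinghaus proved that if (1) holds with $\gamma=1$ for all differences of anchored boxes and their complements, then $D^*(\tilde P_n)\le c\sqrt{s/n}$ with probability at least $1-e^{-(1.6741c^2-10.7042)s}$ (see [11] and [18, Thm. 2.7]). The scheme in (ii) satisfies both this bound and (13).

### 6.2. Conditionally NQD schemes.

A different design principle is proposed in [14]. It asks that each coordinate of a pair of points be NQD given the preceding coordinates. It is shown there that scrambled $(0,m,2)$-nets have this property, and that it fails for scrambled $(0,m,3)$-nets. The next result, proved in the appendix, shows that the failure is not specific to nets.

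**Proposition 3.** *Let $s\ge3$ and $n\ge2$, and let $\tilde P_n$ be a sampling scheme for the uniform distribution on $[0,1)^s$. Suppose that, given the first $s-1$ coordinates of both $U_1$ and $U_2$, their last coordinates are each uniform and are NQD. Then, for some $c_s>0$ depending only on $s$,*

$$\big(\mathrm E\,D^*(\tilde P_n)^2\big)^{1/2}\ge c_s\,n^{-1+\frac{s-2}{3s-4}}.$$

The assumption of uniform conditional marginals holds whenever the last coordinate is randomized by an independent uniform shift or scramble. Both assumptions hold for the coordinate-wise independent NQD schemes of [14].

## 7. Conclusion.

We have shown that, on any probability space, the features in a given Hilbert space ball can be balanced without weakening any Chernoff bound of independent sampling. At the cost of a factor $O(\sqrt{\log n})$ in the balance, the sample can be made negatively dependent of all orders for all measurable sets. In $\mathbb R^s$, both properties are compatible with an expected discrepancy within a power of $\log n$ of $1/n$.

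The construction has limitations. The sample size is fixed in advance, and the discrepancy bound holds with high probability rather than surely. Each step requires solving a linear system. For Theorem 3 this system can be indexed by the fewer than $(2n)^s$ grid cells, so the cost is polynomial in $n$ for fixed $s$, but far above that of a scrambled net. We also do not obtain the variance rates close to $n^{-3}$ that scrambled nets achieve for smooth integrands.

Two questions seem the most natural next steps. Does Theorem 2 hold with a constant $\sigma$? The logarithm enters our proof only through (12). And can a TND scheme be, with probability one, a $(t,m,s)$-net with $t=O(\log m)$?

## Appendix

*Proof of Proposition 3.* Put $\Delta=nD^*(\tilde P_n)$ and $d=(\mathrm E\Delta^2)^{1/2}$, so that $0<d\le n$. Divide each of the first $s-1$ axes into $M=\lceil(n/d)^{1/(s-1)}\rceil$ equal intervals.

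For $\mathcal I\subseteq\{1,\dots,s-1\}$, let $e_{\mathcal I}(\mathbf x,\mathbf y)$ be the indicator that $x_j$ and $y_j$ lie in the same interval for every $j\in\mathcal I$. Put $\chi_u(\mathbf x)=\mathbf 1_{x_s\le u}-u$, and define

$$Q(\mathcal I)=\int_0^1\mathrm E\sum_{i,i'}e_{\mathcal I}(U_i,U_{i'})\chi_u(U_i)\chi_u(U_{i'})\,du=\mathrm E\sum_C\int_0^1\Big(\sum_{i:U_i\in C}\chi_u(U_i)\Big)^2du.$$

Here $C$ ranges over the cells obtained by dividing the axes in $\mathcal I$.

The function $(1-e_{\mathcal I})(1-e_{\mathcal J})$ is nonnegative, vanishes on the diagonal, and depends only on the first $s-1$ coordinates of its two arguments. For $i\ne i'$, our hypothesis shows that $\chi_u(U_i)\chi_u(U_{i'})$ has nonpositive conditional expectation given those coordinates. Hence

$$Q(\emptyset)-Q(\mathcal I)-Q(\mathcal J)+Q(\mathcal I\cup\mathcal J)\le0.$$

Since $Q(\emptyset)\ge0$, it follows that $Q$ is subadditive. When only one axis is divided, each cell sum has absolute value at most $4\Delta$. Therefore

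$$Q(\{1,\dots,s-1\})\le\sum_{j=1}^{s-1}Q(\{j\})\le16sMd^2.\tag{14}$$

Now divide all $s-1$ axes. A cell containing $a\ge1$ points contributes at least

$$\int_0^1\mathrm{dist}(au,\mathbb Z)^2\,du=\frac1{12}.$$

Each cell contains at most $nM^{1-s}+2^{s-1}\Delta\le d+2^{s-1}\Delta$ points. By Jensen's inequality, the expected number of occupied cells is thus at least $n/(2^sd)$. Combining this with (14) and $M\le2(n/d)^{1/(s-1)}$ gives

$$\frac n{12\cdot2^s\,d}\le32s\,(n/d)^{1/(s-1)}d^2.$$

Rearranging, we get $n^{s-2}\le(384\,s\,2^s)^{s-1}d^{3s-4}$, which is the claim. □
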